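# ITERATIVE ALGORITHMS FOR MINIMIZATION, EQUILIBRIUM AND FIXED POINT PROBLEMS CAN TRACE EVERY CONVERGENT SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-norm forms, with a constant averaging parameter, of Jung's implicit and explicit algorithms for a common solution of a convex minimization problem, a generalized mixed equilibrium problem and a fixed point problem. For weights $\alpha_n=\alpha_1n^{-a}$, $0<a<1$, and resolvent parameters $\nu_n=1$, $r_n=1+n^{-b}$, we prove a dichotomy. If $0<b<a/2$, then for every convergent sequence in a Hilbert space $E$ there is an admissible problem on $E\times\mathbb R^3$ whose iterates, projected onto $E$, run from some index on exactly along the polygon through that sequence. If $b\ge a/2$, the quadratic variation of the iterates has a bound independent of the operators. If either the equilibrium problem or the fixed point problem comes from a convex potential, this bound holds for all $b>0$ for the implicit algorithm, and for $b>\max\{0,a-\frac12\}$ for the explicit one.

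2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25, 49J40.

*Key words and phrases.* Constrained convex minimization, generalized mixed equilibrium problem, pseudocontractive mapping, minimum-norm solution, quadratic variation.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. Three problems on $C$ concern us. The constrained convex minimization problem (shortly, CMP) asks for a minimizer of a convex function $f$ with $L$-Lipschitzian gradient. The generalized mixed equilibrium problem (shortly, GMEP) of Peng and Yao [13] asks for $x\in C$ with
$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
The fixed point problem (shortly, FPP) asks for a fixed point of a continuous pseudocontraction $T:C\to C$. We write $\Omega$ for the set of common solutions.

Following Xu [17], Ceng, Ansari and Yao [3] solved the CMP by means of the nonexpansive mappings $S_n$ defined by
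$$P_C(I-\lambda_n\nabla f)=\alpha_nI+(1-\alpha_n)S_n,\qquad \alpha_n=\frac{2-\lambda_nL}{4}.$$
Jung added a mixed equilibrium problem in [6]. In [7] he treated all three problems, using the resolvents $K_\nu$ of the GMEP and $T_r$ of the FPP. For $\beta\in(0,1)$ put
$$Q_n=(1-\alpha_n)\big(\beta I+(1-\beta)S_nT_{r_n}K_{\nu_n}\big).$$
With a constant averaging parameter, the minimum-norm forms of his algorithms [7, Corollaries 3.2 and 3.4] are
$$x_n=Q_nx_n \tag{1.1}$$
and
$$x_{n+1}=Q_nx_n. \tag{1.2}$$
Both converge strongly to the point of least norm in $\Omega$, provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\nu_n,r_n$ stay away from zero and have increments tending to zero.

How much more than convergence is true? Uniform rates are out of reach, and even computable rates can fail to exist [12]. The classical implicit scheme of Browder [2] nevertheless has a rigid geometry. For one nonexpansive mapping, anchor $0$ and decreasing weights, Halpern [5] showed that
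$$\|x_n-x_m\|^2\le\|x_n\|^2-\|x_m\|^2,\qquad m<n. \tag{1.3}$$
Hence the quadratic variation
$$\operatorname{Var}_2\{x_n\}=\sup_{n_0<\dots<n_N}\sum_{k=1}^N\|x_{n_k}-x_{n_{k-1}}\|^2$$
is at most $\|q\|^2$, where $q$ is the limit. In particular, there are at most $\|q\|^2/\epsilon^2$ successive jumps of size $\epsilon$. The Tikhonov paths of infinite length in [1] still obey this bound.

Kohlenbach [8] derived a rate of metastability from (1.3). Such rates are also known for viscosity and hybrid steepest descent methods [9, 11] and for alternating resolvents [4]. In general they give less information than a bound on the number of jumps [10].

The work closest in spirit to ours is that of Sulaver [15]. For one equilibrium resolvent whose parameter tends to zero, the threshold for convergence found there is $\sqrt{\alpha_n}$ in general and $\alpha_n$ for convex potentials. Our parameters have positive limits, so the iterates always converge, and the question is which paths they can take.

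In this paper we show that, for suitable monotone parameters, the path is arbitrary after projecting away three coordinates (Theorem 3.1). Thus the conclusions of [7] cannot be strengthened by any bound on variation or on the number of jumps, even in $\mathbb R^4$. We then show what the example needs. Bounded quadratic variation returns if the resolvent parameters change no faster than $\sqrt{\alpha_n}$. For (1.1) it also returns, for all resolvent parameters of bounded variation, if the GMEP or the FPP has a convex potential (Theorem 3.4). Theorem 3.5 gives the counterpart for (1.2) with power weights. Since $T=I$ has a potential, the loss of rigidity is caused by the third problem introduced in [7].

## 2. Preliminaries and Lemmas

A mapping $A$ is *$N$-inverse strongly monotone* (shortly, $N$-ism) if $\langle Ax-Ay,x-y\rangle\ge N\|Ax-Ay\|^2$. We write $U\lesssim V$ or $U\le O(V)$ when $U$ is at most a constant times $V$, and $U\asymp V$ when also $V\lesssim U$. Each proof specifies what the constants depend on.

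The points $u=K_\nu x$ and $w=T_rx$ are the unique points of $C$ such that, for all $v\in C$,
$$\begin{aligned}\Theta(u,v)+\langle Bu,v-u\rangle+\varphi(v)-\varphi(u)+\nu^{-1}\langle v-u,u-x\rangle&\ge0,\\ \langle w-Tw,v-w\rangle+r^{-1}\langle v-w,w-x\rangle&\ge0.\end{aligned}\tag{2.1}$$
Under the assumptions of Section 3 both mappings are defined on $H$ and firmly nonexpansive [7, Lemmas 2.5 and 2.6]. They fix every point of $\Omega$, as does $S_n$.

A mapping $A:C\to H$ *has a potential* if some convex $\psi:C\to\mathbb R$ satisfies $\psi(v)\ge\psi(u)+\langle Au,v-u\rangle$ for all $u,v\in C$. We say that the GMEP has a potential if $\Theta=0$ and $B$ has one, and that the FPP has a potential if $I-T$ has one.

Put $\gamma_n=\alpha_n/((1-\alpha_n)(1-\beta))$. Then
$$Q_nx=x+(1-\alpha_n)(1-\beta)\big(S_nT_{r_n}K_{\nu_n}x-(1+\gamma_n)x\big).\tag{2.2}$$
For real $s,s'$ and a skew-adjoint operator $J$, we shall use the identities
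$$2\langle sz-s'z',z-z'\rangle=(s+s')\|z-z'\|^2-(s-s')(\|z'\|^2-\|z\|^2),\tag{2.3}$$
$$\langle sJz-s'Jz',z-z'\rangle=(s'-s)\langle Jz,z'\rangle.\tag{2.4}$$

**Lemma 2.1.** *Let $R_t$ be $K_t$ or $T_t$. Then*
$$\Big\langle\frac{x-R_tx}{t}-\frac{x'-R_{t'}x'}{t'},\,R_tx-R_{t'}x'\Big\rangle\ge0,\tag{2.5}$$
*and $\|R_tx-R_{t'}x\|\le|1-t/t'|\,\|x-R_{t'}x\|$. If $\alpha_m,\alpha_n\le\alpha_1<\frac12$ and $w\in C$, then, with a constant depending only on $\alpha_1$,*
$$\|S_mw-S_nw\|\lesssim|\alpha_m-\alpha_n|\,\|w-S_nw\|.$$

*Proof.* Adding two instances of (2.1) gives (2.5). Taking $x=x'$ and applying the Cauchy–Schwarz inequality gives the second claim. The case $x=x'=w$ of (2.5) also holds for $R_tw=P_C(w-t\nabla f(w))$. The last claim follows because $w-S_nw=(w-R_{\lambda_n}w)/(1-\alpha_n)$ and $\lambda_nL=2-4\alpha_n$. □

**Lemma 2.2.** *An $N$-ism mapping defined on a subset of $H$ has an $N$-ism extension to $H$.*

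This is the Kirszbraun–Valentine theorem [16] applied to the nonexpansive mapping $I-2NA$. Its use for building operators from prescribed iterates is standard; see [14].

**Lemma 2.3.** *Let $\{\gamma_n\}$ be positive and nonincreasing, and put $\tau(m,n)=(\gamma_m-\gamma_n)/(\gamma_m+\gamma_n)$. Let $\Lambda>1$, and let $U_n\subset[0,M]$ be closed intervals with $\max U_m\le\min U_n$ whenever $\gamma_n\le\gamma_m/\Lambda$. Then, for $n_0<\dots<n_N$,*
$$\sum_{k=1}^N\tau(n_{k-1},n_k)\operatorname{diam}(U_{n_{k-1}}\cup U_{n_k})\le(2+\log\Lambda)M.$$

*Proof.* Fix $y\in[0,M]$, and consider those $k$ for which $y$ is interior to the convex hull of $U_{n_{k-1}}\cup U_{n_k}$. If there are at least two, let $k<k'$ be the first and the last. There are $i\le n_k$ and $i'\ge n_{k'-1}$ with $\max U_i>y>\min U_{i'}$. Hence
$$\gamma_{n_{k'-1}}\ge\gamma_{i'}>\gamma_i/\Lambda\ge\gamma_{n_k}/\Lambda.$$
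Since $\tau(m,n)\le\min\{1,\log(\gamma_m/\gamma_n)\}$, the weights $\tau$ of all the indices considered sum to at most $2+\log\Lambda$. Integrate over $y$. □

The next lemma is a standard form of Chung's lemma.

**Lemma 2.4.** *Let $a,c\in(0,1)$ and $p\ge0$. Suppose that $0\le e_n\le M$ for all $n$ and $e_{n+1}\le(1-cn^{-a})e_n+Mn^{-a-p}$ for $n\ge N$. Then $e_n\le M'n^{-p}$, where $M'$ depends only on $a,c,p,M,N$.*

*Proof.* For large $n$ we have $(1-\frac c2n^{-a})n^{-p}\le(n+1)^{-p}$. Use induction with a sufficiently large $M'\ge2M/c$. □

## 3. Main results

We call the data *admissible* if:

- $f$ is convex and differentiable, and $\nabla f$ is $\frac1L$-ism on $C$ (as is the case when $f$ is convex with $L$-Lipschitzian gradient on $H$);
- $\Theta$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second;
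- $\varphi:C\to\mathbb R$ is convex and lower semicontinuous;
- $B:C\to H$ is continuous and monotone, and $T:C\to C$ is a continuous pseudocontraction;
- $\Omega\ne\emptyset$.

In all our examples $C=H$ and $f=\Theta=\varphi=0$. Then $S_n=I$, $K_\nu=(I+\nu B)^{-1}$ and $T_r=(I+rA)^{-1}$, where $A=I-T$. The parameters in the examples are any that satisfy:

- (U1) $\alpha_n=\alpha_1n^{-a}$ with $0<\alpha_1<\frac12$ and $0<a\le1$, and $\nu_n=1$;
- (U2) $\{r_n\}\subset(0,\infty)$ is monotone with a finite positive limit, and $\sup_nn|r_{n+1}-r_n|<\infty$;
- (U3) $|r_n-r_{2n}|/\sqrt{\alpha_n}\to\infty$.

These imply all the control conditions of [7].

**Theorem 3.1.** *Assume* (U1)–(U3), *and choose one of the algorithms* (1.1), (1.2). *Let $\{y_k\}_{k\ge0}$ be any convergent sequence in a real Hilbert space $E$. Let $H=E\times\mathbb R^3$, and let $P$ be the projection onto $E$.*

*Then there are a $1$-ism mapping $B$ and a nonexpansive mapping $T$ on $H$ with $\Omega\neq\emptyset$, an initial point in the case of* (1.2), *and indices $n_0<n_1<\cdots$ such that $Px_{n_k}=y_k$ for all $k$. Moreover, for $n_k\le n\le n_{k+1}$ the point $Px_n$ moves monotonically along the segment $[y_k,y_{k+1}]$.*

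*Proof.* We prescribe the iterates and then interpolate $A$ and $B$. Two of the extra coordinates describe a slow rotation. On these coordinates $A$ and $B$ act by skew terms that cancel in the algorithm. By (2.4), the drift of $r_n$ turns both terms into a surplus of monotonicity, which pays for the motion in $E$.

We assume that $\{r_n\}$ is nonincreasing. In the other case, reverse the sign of $\sigma$ below and of the differences of the $r_n$. Constants depend only on $\beta$ and the parameter sequences. A small $\varepsilon\in(0,1)$, on which they do not depend, is fixed in Step 4. The substitution of $sB(\cdot/s)$, $sT(\cdot/s)$, $sx_n$ for $B,T,x_n$ allows us to assume $\|y_k\|\le\varepsilon/8$.

**Step 1.** We construct the path. Put $d_j=\varepsilon4^{-j}$ for $j\ge1$, and choose $0=k_1<k_2<\cdots$ with $\operatorname{diam}\{y_k:k\ge k_j\}\le d_j$.

Take a smooth monotone parametrization on $[0,1]$ of the polygon $y_{k_j},\dots,y_{k_{j+1}}$ that rests for a positive time at every vertex, including the two ends. Stretching time by a large factor $\Lambda_j\ge5$ gives $Y_j:[0,\Lambda_j]\to E$ which rests at every vertex for time at least $2$ and satisfies
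$$\|Y_j'\|^2,\ \|Y_j''\|^2\le d_j^2/\Lambda_j.$$
Let $\chi_j$ be smooth with values in $[0,1]$, compactly supported in $(0,\Lambda_j)$, and equal to $1$ on $[1,\Lambda_j-1]$.

Put $\alpha(t)=\alpha_1e^{-at}$. Choose $n_0$ with $\alpha_{n_0}\le a\varepsilon^2/3$, and let $t_0=\log n_0$. For $j=1,2,\dots$ we choose first a radius $\rho_j>0$ and then a starting time $s_j$, writing
$$I_j=[s_j,s_j+\Lambda_j],\qquad\delta_j=\sqrt{\alpha(s_j+\Lambda_j)}.$$
The radius is so small that $\rho_j\le\delta_{j-1}^4$ (if $j>1$) and that
$$Z_j(t)=\rho_j\chi_j(t)\big(\cos(t/\Lambda_j),\sin(t/\Lambda_j)\big)$$
satisfies $|Z_j|^2,|Z_j'|^2,|Z_j''|^2\le d_j^2/\Lambda_j$. The starting time is so large that $s_j\ge t_0$, that $s_j\ge s_{j-1}+\Lambda_{j-1}+1$ (if $j>1$), and that
$$\delta_j\rho_j^2\sin(1/\Lambda_j)\,(r_m-r_{2m})\ge\alpha_m\quad\text{whenever }\log m\in I_j.\tag{3.1}$$
This is possible by (U3), because $\delta_j\ge e^{-\Lambda_j/2}\sqrt{\alpha_m}$ for such $m$.

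Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. On $I_j$ put
$$Y(t)=Y_j(t-s_j),\qquad Z(t)=Z_j(t-s_j),\qquad\sigma(t)=(0,\delta_jJZ(t),0)\in E\times\mathbb R^2\times\mathbb R.$$
On the rest of $[t_0,\infty)$, let $Z$ and $\sigma$ vanish and let $Y$ rest at the adjacent vertex. Define
$$\mu_j(t)=d_j^2\Big(e^{-\operatorname{dist}(t,[1,2])}+e^{-\operatorname{dist}(t,[\Lambda_j-2,\Lambda_j-1])}+\Lambda_j^{-1}e^{-\operatorname{dist}(t,[0,\Lambda_j])}\Big),$$
$$\mu(t)=\alpha(t)+\sum_j\mu_j(t-s_j),\qquad h(t)=4-\frac1\varepsilon\int_t^\infty\mu .$$
We have $\mu_j\le3d_j^2$, $\int_{\mathbb R}\mu_j\le8d_j^2$ and $\sum d_j^2=\varepsilon^2/15$. Hence, on $[t_0,\infty)$,
$$\mu\le\varepsilon^2,\qquad\int_{t_0}^\infty\mu\le\varepsilon^2,\qquad\mu(t')\le e^{|t-t'|}\mu(t).\tag{3.2}$$
In particular $3\le h\le4$, and $|h''|\le h'\le\sqrt\mu$ almost everywhere. Finally, put
$$x(t)=\Big(Y(t),\,Z(t),\,\sqrt{h(t)-\|Y(t)\|^2-|Z(t)|^2}\Big).$$
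Then $\|x(t)\|^2=h(t)$, and $x(t)$ converges to a point $q$. The radicand lies in $[2,4]$, so $x'$ is locally Lipschitz, and almost everywhere
$$\|x'\|^2+\|x''\|^2+|Z|^2\lesssim\mu,\qquad\|\sigma\|^2+\|\sigma'\|^2\lesssim\alpha\mu.\tag{3.3}$$

For $k\ge n_0$ let $x_k=x(\log k)$ and $\sigma_k=\sigma(\log k)$. Every interval of length $2$ in $[t_0,\infty)$ contains some $\log k$. Thus $\{Px_k\}$ has the required form.

**Step 2.** We prescribe the operator values. Put $v_k=0$ in the case of (1.1), and
$$v_k=\frac{x_{k+1}-x_k}{(1-\alpha_k)(1-\beta)}$$
in the case of (1.2). We have $\gamma_k-\gamma_{k+1}\asymp\alpha_k/k$, and (U2) gives $|r_k\alpha_k-r_{k+1}\alpha_{k+1}|\lesssim\alpha_k/k$. So we can fix $\kappa>0$, depending only on the parameters, such that both sequences
$$b_k=\kappa\alpha_k\qquad\text{and}\qquad b_k=\gamma_k-\kappa r_k\alpha_k\tag{3.4}$$
satisfy $b_k-b_{k+1}\asymp\alpha_k/k$ and $b_k\asymp\alpha_k$. Define
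$$\xi_k=-\kappa\alpha_kx_k+r_k^{-1/2}\sigma_k,\qquad\eta_k=-(\gamma_k-\kappa r_k\alpha_k)x_k-r_k^{1/2}\sigma_k-v_k,$$
$$u_k=x_k-\eta_k,\qquad w_k=u_k-r_k\xi_k=(1+\gamma_k)x_k+v_k.\tag{3.5}$$
We shall arrange that $Aw_k=\xi_k$ and $Bu_k=\eta_k$.

**Step 3.** We estimate differences. Fix $n>m\ge n_0$, write $\Delta g=g_m-g_n$ for any sequence $\{g_k\}$, and put
$$t=\log m,\quad t'=\log n,\quad\ell=\min\{1,t'-t\},\quad M=\int_t^{t'}\mu,\quad D=\alpha_m\ell M.$$
If $t$ and $t'$ lie in the same $I_j$, let
$$G=\delta_j(r_m-r_n)\langle JZ(t),Z(t')\rangle=\delta_j(r_m-r_n)|Z(t)||Z(t')|\sin\frac{t'-t}{\Lambda_j}\ge0.$$
Otherwise let $G=0$. By (3.2) and $\mu\ge\alpha$,
$$\ell\mu(t)+\ell\mu(t')\lesssim M,\qquad\alpha_m^2\ell^2\lesssim D.\tag{3.6}$$

Suppose that $\|g_k\|^2+k^2\|g_{k+1}-g_k\|^2\lesssim\pi_k\mu(\log k)$ with $\{\pi_k\}$ nonincreasing. Then $\|\Delta g\|^2\lesssim\pi_m\ell M$. Indeed, if $t'-t\ge1$ we bound $g_m$ and $g_n$ separately, and otherwise we sum the increments using $\sum_{k=m}^{n-1}1/k\le2\ell$.

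By (3.3) and (U2), this applies to $g_k=r_k^{\pm1/2}\sigma_k$ with $\pi_k=\alpha_k$. It applies to $g_k=v_k$ with $\pi_k=k^{-2}$, since the second derivative of $s\mapsto x(\log s)$ is $(x''-x')/s^2$. As $1/m\lesssim\alpha_m$, we obtain
$$\|\Delta(r^{\pm1/2}\sigma)\|^2\lesssim D,\qquad\|\Delta v\|^2\lesssim\alpha_mD.\tag{3.7}$$
For the sequences (3.4), and for $b_k=\gamma_k$, we have $b_m-b_n\asymp\alpha_m\ell$. Also $\|\Delta x\|\lesssim\ell$, so $\|\Delta(bx)\|\lesssim\alpha_m\ell$. Therefore
$$\|\Delta\xi\|^2+\|\Delta\eta\|^2+\|\Delta u-\Delta x\|^2+\|\Delta w-\Delta x\|^2\lesssim D.\tag{3.8}$$

Next we claim that
$$\alpha_m\|\Delta x\|^2\lesssim D+\varepsilon G.\tag{3.9}$$
If $t'-t\le1$, then $\|\Delta x\|^2\le\ell\int_t^{t'}\|x'\|^2\lesssim\ell M$. Let $t'-t>1$. Then $|Z(t)-Z(t')|^2\lesssim M$ by (3.3) and (3.6), and $|h(t)-h(t')|^2=M^2/\varepsilon^2\le M$.

It remains to treat $Y$, and we may suppose that $Y(t)\ne Y(t')$. Let $j$ be the least index for which $[t,t']$ meets $[s_j+2,s_j+\Lambda_j-2]$. Then $\|Y(t)-Y(t')\|\le d_j$, and there are two cases.

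- If $[t,t']\subset[s_j+1,s_j+\Lambda_j-1]$, then $G\ge\alpha_m$ by (3.1) and $n>2m$. Hence $\alpha_md_j^2\le\varepsilon G$.
- Otherwise $[t,t']$ contains $[s_j+1,s_j+2]$ or $[s_j+\Lambda_j-2,s_j+\Lambda_j-1]$. Hence $d_j^2\le M$.

This proves (3.9).

**Step 4.** We show that the prescribed values are inverse strongly monotone. For the sequences (3.4), identity (2.3) and (3.9) give a constant $c_0>0$ with
$$-\langle\Delta(bx),\Delta x\rangle=\frac{b_m-b_n}{2}\,\frac M\varepsilon-\frac{b_m+b_n}2\|\Delta x\|^2\ge\frac{c_0D}{\varepsilon}-O(D+\varepsilon G).$$
By (3.7) and (3.9),
$$|\langle\Delta v,\Delta x\rangle|\le\alpha_m^{-1}\|\Delta v\|^2+\alpha_m\|\Delta x\|^2\lesssim D+\varepsilon G.$$

By (2.4), the skew terms contribute nothing unless $t\in I_i$ and $t'\in I_j$ for some $i\le j$. In that case
$$\begin{aligned}\langle\Delta(r^{-1/2}\sigma),\Delta x\rangle&=(r_n^{-1/2}\delta_j-r_m^{-1/2}\delta_i)\langle JZ(t),Z(t')\rangle,\\-\langle\Delta(r^{1/2}\sigma),\Delta x\rangle&=(r_m^{1/2}\delta_i-r_n^{1/2}\delta_j)\langle JZ(t),Z(t')\rangle.\end{aligned}$$
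If $i=j$, both are at least a positive constant times $G$. If $i<j$, then $\ell=1$, and both have modulus $\lesssim\rho_j\le\delta_i^4\le\alpha_m^2\lesssim D$.

Combining these estimates with (3.8), we find constants $c_1,c_2>0$ such that
$$\min\{\langle\Delta\xi,\Delta w\rangle,\langle\Delta\eta,\Delta u\rangle\}\ge\Big(\frac{c_1}{\varepsilon}-c_2\Big)(D+\varepsilon G).$$
Let $N=2(1+\sup_kr_k)$. By (3.8), we can fix $\varepsilon$ so that the right side is at least $N\max\{\|\Delta\xi\|^2,\|\Delta\eta\|^2\}$ for all $m,n$. Lemma 2.2 now provides $N$-ism mappings $A,B$ on $H$ with $Aw_k=\xi_k$ and $Bu_k=\eta_k$.

**Step 5.** We identify the iterates. The mapping $T=I-A$ is nonexpansive. Since $u_k,w_k\to q$ and $\xi_k,\eta_k\to0$, we have $Aq=Bq=0$, so $q\in\Omega$.

By (3.5), $K_1x_k=u_k$ and $T_{r_k}u_k=w_k$. Hence (2.2) gives
$$Q_kx_k=x_k+(1-\alpha_k)(1-\beta)v_k,\qquad k\ge n_0.$$
In the implicit case, $x_k$ is therefore the unique fixed point of the contraction $Q_k$.

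In the explicit case $Q_kx_k=x_{k+1}$ for $k\ge n_0$. For every $k\geq1$, the mapping $I-T_{r_k}K_1=BK_1+r_kAT_{r_k}K_1$ is $\frac12$-Lipschitzian, so $Q_k$ is surjective. Choose $x_1$ with $Q_{n_0-1}\cdots Q_1x_1=x_{n_0}$. □

We say that $\{x_n\}$ *makes $N$ jumps of size $\epsilon$* if $\|x_{n_k}-x_{n_{k-1}}\|\ge\epsilon$ for $1\le k\le N$ and some $n_0<\dots<n_N$.

**Corollary 3.2.** *Assume* (U1)–(U3), *and let $N:(0,1]\to\mathbb N$ be any nonincreasing function. For either algorithm there is one admissible problem in $\mathbb R^4$, with a suitable initial point for* (1.2), *whose iterates make $N(\epsilon)$ jumps of size $\epsilon$ for every $\epsilon\in(0,1]$.*

*Proof.* Take $E=\mathbb R$. For $j=0,1,\dots$ in turn, let $\{y_k\}$ pass $N(2^{-j-1})$ times from $0$ to $2^{-j}$ and back. □

For (1.1), finite patterns can be realized without any projection. Every iterate of (1.1) lies in the ball $\{x:\langle x,q-x\rangle\ge0\}$ for $q\in\Omega$; see Step 1 of the proof of Theorem 3.4. Part (a) below shows that, in dimension at least $N$, this is the only closed constraint on $N$-term subsequences that is valid for all data with $\Omega=\{q\}$.

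**Proposition 3.3.** *Assume* (U1)–(U3). *Let $q,z_1,\dots,z_N\in H$ satisfy $\langle z_k,q-z_k\rangle>0$ for all $k$. Suppose that*

(a) *the vectors $z_k-q$ are linearly independent, or*

(b) *$H=\mathbb R^2$ and the angles from $q$ to $q-z_k$, taken in $(-\frac\pi2,\frac\pi2)$, increase strictly with $k$.*

*Then there are admissible data with $\Omega=\{q\}$ and indices $n_1<\dots<n_N$ such that* (1.1) *gives $x_{n_k}=z_k$. In particular, in the plane the errors $\|x_{n_k}-q\|$ can be any finite list of numbers in $(0,\|q\|)$.*

*Proof.* There is a bounded skew-adjoint $J$ with $\omega_{jk}:=\langle J(z_j-q),z_k-q\rangle>0$ for $j<k$. In case (a) we prescribe $\omega_{jk}=1$, and in case (b) we take the rotation by $\pi/2$. As before, assume that $\{r_n\}$ is nonincreasing. Put $n_k=2^kn$, $\sigma_k=\varepsilon\sqrt{\alpha_n}\,J(z_k-q)$, and
$$\xi_k=-\frac{\gamma_{n_k}}{2r_{n_k}}z_k+r_{n_k}^{-1/2}\sigma_k,\qquad\eta_k=-\frac{\gamma_{n_k}}2z_k-r_{n_k}^{1/2}\sigma_k,$$
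$$u_k=z_k-\eta_k,\qquad w_k=u_k-r_{n_k}\xi_k=(1+\gamma_{n_k})z_k.$$

With constants independent of $n$ and $\varepsilon\in(0,1)$, both $\langle\xi_k,w_k-q\rangle$ and $\langle\eta_k,u_k-q\rangle$ are at least $c_0\alpha_n-O(\varepsilon^2\alpha_n+\alpha_n^{3/2})$, where $c_0>0$. Fix $\varepsilon$ so that they are positive for large $n$. By (2.4), for $j<k$ both $\langle\xi_j-\xi_k,w_j-w_k\rangle$ and $\langle\eta_j-\eta_k,u_j-u_k\rangle$ are at least
$$c_1\varepsilon\sqrt{\alpha_n}\,(r_{n_j}-r_{n_k})\,\omega_{jk}-O(\alpha_n),$$
where $c_1>0$. This is positive for large $n$ by (U3).

Thus the finite maps $w_k\mapsto\xi_k$ and $u_k\mapsto\eta_k$, each completed by $q\mapsto0$, are strictly monotone. They remain so after we subtract a small positive multiple of $x\mapsto x-q$. A finite strictly monotone map is inverse strongly monotone, so we may extend by Lemma 2.2 and add that multiple back. We obtain Lipschitzian strongly monotone mappings $A,B$ vanishing at $q$. With $T=I-A$, (2.2) gives $Q_{n_k}z_k=z_k$.

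For the last claim, take $q-z_k$ of the prescribed lengths at small increasing angles to $q$. □

We now turn to the conditions that exclude such behavior. Put
$$\theta_n=|\nu_{n+1}-\nu_n|+|r_{n+1}-r_n|.$$

**Theorem 3.4.** *Let the data be admissible and $q\in\Omega$. Let $\{\alpha_n\}\subset(0,\frac12)$ be nonincreasing, and let $\nu_n,r_n\in[1/\kappa,\kappa]$. Suppose that*

(i) *$\theta_n\le\kappa(\sqrt{\alpha_n}-\sqrt{\alpha_{n+1}})$ for all $n$, or*

(ii) *$\sum\theta_n\le\kappa$, and the GMEP or the FPP has a potential.*

*Then the sequence* (1.1) *satisfies $\operatorname{Var}_2\{x_n\}\lesssim\|q\|^2$, with a constant depending only on $\alpha_1,\beta,\kappa$.*

*Proof.* Fix $m<n$ and write
$$x=x_m,\quad u=K_{\nu_m}x,\quad w=T_{r_m}u,\quad y=S_mw,$$
$$d_1=x-u,\quad d_2=u-w,\quad d_3=w-y,\quad\mathbf d=(d_1,d_2)\in H\times H.$$
Primes denote the same objects at index $n$, and $\Delta x=x-x'$, and so on. By (2.2), $y=(1+\gamma_m)x$ and $d_1+d_2+d_3=-\gamma_mx$. Expanding squares gives
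$$\|\Delta x\|^2=\|\Delta w\|^2+\|\Delta\mathbf d\|^2+2\langle\Delta d_1,\Delta u\rangle+2\langle\Delta d_2,\Delta w\rangle.\tag{3.10}$$

**Step 1.** We bound the displacements. From $\|y-q\|\le\|x-q\|$ we get $\langle x,q-x\rangle\ge0$. If $q=0$, all iterates vanish. Otherwise a dilation makes $\|q\|=1$, and then $\|x\|,\|x-q\|\le1$.

The expansion (3.10) with $q$ in place of $x',u',w'$ yields
$$\|\mathbf d\|^2+2\langle d_1,u-q\rangle+2\langle d_2,w-q\rangle+\big(\|w-q\|^2-\|y-q\|^2\big)=\|x-q\|^2-\|y-q\|^2.\tag{3.11}$$
The four terms on the left are nonnegative, and the right side is at most $2\gamma_m$. The fourth term equals $2\langle d_3,w-q\rangle-\|d_3\|^2$, and $\|d_3\|\le\|d_1\|+\|d_2\|+\gamma_m$. Hence
$$e_m:=\|\mathbf d\|^2/\gamma_m\le2,\qquad\|d_i\|^2+|\langle d_i,x-q\rangle|\lesssim\alpha_m\quad(i=1,2,3).\tag{3.12}$$

**Step 2.** We derive a perturbed form of (1.3). Put $h_k=\|x_k\|^2$, $\tau=\tau(m,n)$, $\theta=\sum_{k=m}^{n-1}\theta_k$, and
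$$\Pi=|\langle d_1',\Delta u\rangle|+|\langle d_2',\Delta w\rangle|.$$
By (2.5), $\langle\Delta d_1,\Delta u\rangle\ge(\nu_m/\nu_n-1)\langle d_1',\Delta u\rangle$, and similarly for $d_2$. So the last two terms of (3.10) are at least $-O(\theta\Pi)$. Lemma 2.1 and (3.12) give
$$\|\Delta y\|^2\le\|\Delta w\|^2+O\big((\alpha_m-\alpha_n)\sqrt{\alpha_n}\big).$$
On the other hand, (2.3) gives
$$\|\Delta y\|^2\ge(1+\gamma_m+\gamma_n)\|\Delta x\|^2-(\gamma_m-\gamma_n)(h_n-h_m).$$
Combining these inequalities and dividing by $\gamma_m+\gamma_n$, we get
$$\|\Delta x\|^2+\frac{\|\Delta\mathbf d\|^2}{2\gamma_m}\le\tau(h_n-h_m)+O\Big(\frac{\theta\Pi}{\gamma_m}+\sqrt{\alpha_m}-\sqrt{\alpha_n}\Big).\tag{3.13}$$

**Step 3.** We show that $\Pi\lesssim\alpha_m$ in case (ii). Let $i$ be either $3$ or the index in $\{1,2\}$ of a problem with a potential. There are a function $g$, independent of $m$ and minimized over $C$ at $q$, a point $z\in C$ with $\|z-x\|\lesssim\sqrt{\alpha_m}$, and a number $t\asymp1$ such that
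$$\langle d_i,z-v\rangle\ge t\,(g(z)-g(v))-O(\alpha_m),\quad\forall v\in C.\tag{3.14}$$
For $i=1$ this follows from (2.1) with $g=\varphi+\psi$, $z=u$, $t=\nu_m$. For $i=2$ take $g=\psi$, $z=w$, $t=r_m$. For $i=3$ let $z=P_C(w-\lambda_m\nabla f(w))$, so that $w-z=(1-\alpha_m)d_3$. Then
$$\langle w-z,z-v\rangle\ge\lambda_m\langle\nabla f(w),z-v\rangle\ge\lambda_m\Big(f(z)-f(v)-\frac L2\|w-z\|^2\Big),$$
and we take $g=f/L$ and $t=\lambda_mL/(1-\alpha_m)$.

Choosing $v=q$ in (3.14) gives $0\le g(z)-g(q)\lesssim\alpha_m$, and the same holds for $z'$. For $k=1,2,3$ put $p_k=\langle d_k,\Delta x\rangle$ and $p_k'=\langle d_k',\Delta x\rangle$. Choosing $v=z'$ in (3.14), and $v=z$ in its analogue at index $n$, gives
$$p_i\ge-O(\alpha_m),\qquad p_i'\le O(\alpha_m)$$
for both values of $i$.

The sums $\sum p_k$ and $\sum p_k'$ have modulus $O(\alpha_m)$. Hence the remaining index $j\in\{1,2\}$ satisfies $p_j\le O(\alpha_m)$. Replacing $\Delta x$ by $\Delta u$ or $\Delta w$ changes each of these inner products by $O(\alpha_m)$, so (2.5) yields $p_j'\le O(\alpha_m)$. All three $p_k'$ are now bounded above by $O(\alpha_m)$, and their sum is at least $-O(\alpha_m)$. Thus $|p_k'|\lesssim\alpha_m$, which proves the claim.

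**Step 4.** We sum the estimates. In case (i) we have $\theta\lesssim\tau\sqrt{\gamma_m}$ and $\Pi\lesssim\sqrt{\gamma_ne_n}\,(\|\Delta x\|+\|\Delta\mathbf d\|)$, and we apply Young's inequality in (3.13). In case (ii) we apply Step 3. In both cases there is a constant $c_1>0$ such that
$$\frac12\|\Delta x\|^2+\frac{\|\Delta\mathbf d\|^2}{4\gamma_m}\le\tau(h_n-h_m)+c_1\tau\frac{\gamma_n}{\gamma_m}e_n+V_n-V_m,\tag{3.15}$$
where $V_k=c_1\big(\sqrt{\alpha_1}-\sqrt{\alpha_k}+\sum_{i<k}\theta_i\big)$ is nondecreasing and $V_k\lesssim1$.

Let $\Lambda=48(c_1+1)$, and suppose that $\gamma_n\le\gamma_m/\Lambda$. Then $\frac13\le\tau\le1$. Since $\|\Delta\mathbf d\|^2\ge\frac12\gamma_me_m-\gamma_ne_n$, (3.15) gives
$$h_n-h_m\ge\frac{e_m}8-\frac{e_n}{16}-3(V_n-V_m).$$
Hence the intervals $U_k=h_k+3V_k+[e_k/16,\,e_k/8]$ satisfy the hypothesis of Lemma 2.3 with $M\lesssim1$.

For arbitrary $m<n$, let $\delta=\operatorname{diam}(U_m\cup U_n)$. Then $e_m,e_n\le16\delta$ and $h_n-h_m\le2\delta$. So (3.15) gives $\|x_m-x_n\|^2\lesssim\tau\delta+V_n-V_m$. Lemma 2.3 completes the proof. □

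**Theorem 3.5.** *Let the data be admissible and $q\in\Omega$. Let $\alpha_n=\alpha_1n^{-a}$ with $0<\alpha_1<\frac12$ and $0<a<1$. Let $\nu_n,r_n\in[1/\kappa,\kappa]$ and $\theta_n\le\kappa n^{-1-b}$. Suppose that*

(i) *$b\ge a/2$, or*

(ii) *$b>\max\{0,a-\frac12\}$, and the GMEP or the FPP has a potential.*

*Then the sequence* (1.2) *satisfies $\operatorname{Var}_2\{x_n\}\lesssim\|q\|^2+\|x_1\|^2$, with a constant depending only on $\alpha_1,a,b,\beta,\kappa$.*

*Proof.* We may assume $\|q\|+\|x_1\|=1$. Let $\{\hat x_n\}$ be given by (1.1). Theorem 3.4, with a larger $\kappa$, gives $\operatorname{Var}_2\{\hat x_n\}\lesssim1$. It therefore suffices to bound $\operatorname{Var}_2\{z_n\}$ for $z_n=x_n-\hat x_n$. Put $s=\max\{0,a/2-b\}$. In both cases $2s+a<1$.

Both $\{x_n\}$ and $\{\hat x_n\}$ lie in the ball $\|x-q\|\le1$, because $\|Q_nx-q\|\le(1-\alpha_n)\|x-q\|+\alpha_n\|q\|$. For any $x$ in this ball, define $\mathbf d$ and $y$ as in the previous proof, at index $n$. Identity (3.11) remains valid, and with (2.2) it gives
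$$\|\mathbf d\|^2\le2\|x-y\|\lesssim\alpha_n+\|Q_nx-x\|.$$
Hence, by Lemma 2.1,
$$\begin{aligned}\|Q_{n+1}x-Q_nx\|&\lesssim n^{-1-a}+n^{-1-b}\big(\alpha_n+\|Q_nx-x\|\big)^{1/2}\\&\lesssim n^{s-1-a}+n^{s-1}\|Q_nx-x\|.\end{aligned}\tag{3.16}$$

The mapping $Q_{n+1}$ is a $(1-\alpha_{n+1})$-contraction. So (3.16) at $x=\hat x_n$ gives $\|\hat x_{n+1}-\hat x_n\|\lesssim n^{s-1}$, and consequently
$$\|z_{n+1}\|\le(1-\alpha_n)\|z_n\|+O(n^{s-1}).$$
At $x=x_n$ it gives
$$\|x_{n+2}-x_{n+1}\|\le\big(1-\alpha_{n+1}+O(n^{s-1})\big)\|x_{n+1}-x_n\|+O(n^{s-1-a}).$$
Since $n^{s-1}=o(\alpha_n)$, Lemma 2.4 applies to both recursions. We obtain
$$\|z_n\|\lesssim n^{s+a-1},\qquad\|z_{n+1}-z_n\|\lesssim n^{s-1}.$$

It follows that $\|z_m-z_n\|^2\lesssim\sum_{k=m}^{n-1}k^{2s+a-2}$ for $m<n$. For $n\le2m$, multiply the bound on $\|z_m\|+\|z_n\|$ by the sum of the increments. For $n>2m$, use $m^{2s+2a-2}\le m^{2s+a-1}$. The series $\sum k^{2s+a-2}$ converges, which finishes the proof. □

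Theorems 3.1, 3.4 and 3.5 together give the dichotomy.

**Corollary 3.6.** *Let $\alp_{}\!\!$*$\alpha_n=\alpha_1n^{-a}$ *with $0<\alpha_1<\frac12$ and $0<a<1$, and let $\nu_n=1$ and $r_n=1+n^{-b}$ with $b>0$. The following hold for each of* (1.1) *and* (1.2).

1) *If $b\ge a/2$, then $\operatorname{Var}_2\{x_n\}\lesssim\|q\|^2+\|x_1\|^2$ for all admissible data and all $q\in\Omega$, with a constant depending only on $\alpha_1,a,b,\beta$.*

2) *If $b<a/2$, then every convergent sequence is traced in the sense of Theorem 3.1.*

**Remark 3.7.**

1) Algorithms (1.1) and (1.2) are special cases of those in [7, Theorems 3.1 and 3.3], so the examples limit those theorems as well. They survive if $B$ is required to be inverse strongly monotone, $T$ nonexpansive, and every parameter sequence monotone and convergent.

2) Taking $T=I$ removes the FPP and returns to a two-problem setting as in [6]. Theorem 3.4(ii) then applies to every admissible GMEP. So the passage from two problems to three, noted in [7, Remark 3.6], preserves convergence but loses all control of variation.

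3) On the real line $I-T$ always has a potential. Hence, for (1.1) under (U1)–(U3), Theorem 3.4 and Proposition 3.3 show that two is the least dimension in which the number of jumps of size $\epsilon$ has no bound in terms of $\|q\|/\epsilon$.

4) Theorems 3.4 and 3.5 concern the minimum-norm algorithms with constant $\beta$. For (1.2) we prove no upper bound when $a=1$, nor in the case with a potential when $0<b\le a-\frac12$.
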